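# THE LEAST FAVOURABLE HETEROSCEDASTIC GAUSSIAN WHITE NOISE FOR SIGNAL DETECTION

Claude

*Autonomous unpublished manuscript*

A signal from a periodic Sobolev ball, separated from zero in $L_2$, is to be detected in the noise $\epsilon q(t)dw(t)$. We ask how hard this can be made by choosing the weight $q$ subject to $\int q^p\le1$. For $p=2$ and fixed error probabilities, the separation rate deteriorates to the rate of estimation. For $p=2$ and in a zone of moderate deviations, we find the worst minimax type II error probability up to a factor $1+o(1)$. It is that of a two-sided test for one Gaussian mean, and this mean is determined by the best constant in Nash's inequality. For all $0<p<\infty$ and error probabilities $\exp(-o(\epsilon^{-2}))$, we find the separation rate, which has a transition at $p=4$. We also find the exact separation constant if $p>4$ or if one of the error probabilities tends to zero. Bibliography: 16 titles.

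## 1. Introduction and main results

Let the observation be the process $Y$ with
$$dY(t)=S(t)dt+\epsilon q(t)dw(t),\qquad t\in(0,1),\tag{1}$$
where $w$ is a Wiener process. We regard $(0,1)$ as a circle. A *weight* $q$ is a measurable function bounded away from zero and infinity. It is known to the statistician, being determined by the quadratic variation of $Y$.

Write $\|\cdot\|_a$ for the $L_a$-(quasi)norm and $\|\cdot\|=\|\cdot\|_2$. Fix real numbers $m>0$ and $P>0$. We test $H_0:S=0$ against
$$S\in V(\rho)=\{S:\ \|S\|\ge\rho,\ |S|_m^2\le P\},\qquad |S|_m^2=\sum_{j\in\mathbb Z}|2\pi j|^{2m}|s_j|^2,$$
where $s_j$ are the Fourier coefficients of the real function $S$. The minimax type II error probability is
$$\beta_\epsilon(q,\alpha,\rho)=\inf_{K:\ \mathbf E_0K\le\alpha}\ \sup_{S\in V(\rho)}\mathbf E_S(1-K).$$
Let $\Phi$ be the standard normal distribution function, let $\Phi(-x_\alpha)=\alpha$, and put
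$$J_a=\frac1{2\pi}\int(1-|\xi|^{2m})_+^a\,d\xi,\qquad J_1=\frac{2m}{\pi(2m+1)},\quad J_2=\frac{4m}{4m+1}J_1 .$$

For $q\equiv1$, the separation rate is Ingster's rate $\epsilon^{4m/(4m+1)}$ (see [8]). Ermakov [5] (see also [9, Proposition 1]) proved that
$$\beta_\epsilon(1,\alpha,\rho_\epsilon)=\Phi(x_\alpha-u_\epsilon)+o(1),\qquad u_\epsilon=\epsilon^{-2}\max_{h>0}\Big(\frac h{2J_2}\Big)^{1/2}(\rho_\epsilon^2-Ph^{2m}),\tag{2}$$
if $\alpha$ is fixed and $u_\epsilon\asymp1$. In [6], he showed that a fixed, sufficiently smooth weight merely replaces $u_\epsilon$ by $u_\epsilon/\|q\|_4^2$. The optimal statistic remains a weighted sum of squared empirical Fourier coefficients.

The power of the noise, however, is $\int q^2$, and it gives no control of $\|q\|_4$. The normalization $\int q^2=1$ is also the natural one in density testing, where $q^2$ plays the part of the null density. This suggests asking which weight of a given power is the least favourable. We therefore study
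$$B_p(\epsilon,\alpha,\rho)=\sup_{q\in\mathcal Q_p}\beta_\epsilon(q,\alpha,\rho),\qquad \mathcal Q_p=\Big\{q:\ \int_0^1q^p\,dt\le1\Big\},$$
first for $p=2$ and, in Section 2, for all $0<p<\infty$.

The following earlier results are the closest. Detection for independent coordinates with given unequal variances was studied in [4, 12]. In (1), by contrast, the Fourier coefficients of the noise are dependent, and this dependence causes all the effects below. Small error probabilities for $q\equiv1$ are treated in [7, 9, 11]. Marteau and Sapatinas [13] showed that the separation rate deteriorates to the estimation rate if one test must serve for all noise sequences, possibly dependent, with bounded fourth moments. Here the noise is Gaussian, the test may be tuned to its law, and we seek exact constants. Finally, for a *single known* signal, it is classical in the theory of jamming that the worst noise spectrum is proportional to the modulus of the spectrum of the signal [10, 16]. Relation (8) below is the time-domain form of this principle.

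For real functions on the line, let $|u|_m^2=(2\pi)^{-1}\int|\xi|^{2m}|\hat u(\xi)|^2d\xi$. Set
$$r=\frac{2p}{p+2},\qquad \kappa_p=\sup\{\|u\|^2-|u|_m^2:\ u\in W_2^m(\mathbb R),\ \|u\|_r\le1\}.$$
Then $0<\kappa_p<\infty$. Up to scaling, $\kappa_p$ is the best constant in the Gagliardo–Nirenberg inequality bounding $\|u\|$ by $\|u\|_r$ and $|u|_m$. For $p=2$, we have $r=1$, and this is Nash's inequality [14] of order $m$. Define
$$M_p^2(\rho,P)=\kappa_p^{-1}\max_{h>0}h^{2/p}(\rho^2-Ph^{2m}).\tag{3}$$
The maximum is attained at $h^{2m}=\rho^2/((pm+1)P)$. Put $d_\epsilon=M_2(\rho_\epsilon,P)/\epsilon$, that is,
$$d_\epsilon^2=\frac{2m}{(2m+1)\kappa_2}\,\frac{\rho_\epsilon^2}{\epsilon^2}\Big(\frac{\rho_\epsilon^2}{(2m+1)P}\Big)^{1/(2m)}.$$
We use two conditions as $\epsilon\to0$.

(A1) $\alpha_\epsilon\le1/2$ and $x_{\alpha_\epsilon/2}\le d_\epsilon+O(1)$.

(A2) $d_\epsilon\to\infty$ and $d_\epsilon\rho_\epsilon^{\min(1,1/m)}\to0$.

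Condition (A1) keeps the power away from zero. Condition (A2) allows $d_\epsilon$ to grow as a power of $1/\epsilon$. For $m=1$, it means that $1\ll d_\epsilon\ll\epsilon^{-2/5}$.

**Theorem 1.** *Under* (A1) *and* (A2),
$$B_2(\epsilon,\alpha_\epsilon,\rho_\epsilon)=\Phi(x_{\alpha_\epsilon/2}-d_\epsilon)(1+o(1)).\tag{4}$$

Unlike (2), formula (4) contains the two-sided quantile: in the worst noise, the nonparametric problem is as hard as testing one Gaussian mean. The relation $d_\epsilon\asymp1$ corresponds to $\rho_\epsilon\asymp\epsilon^{2m/(2m+1)}$, the rate of estimation.

**Remark 1.** For $m=1$, we have $\kappa_2=1/(2\pi)$ (see [2, 3, 15]), so
$$d_\epsilon^2=\frac{4\pi\rho_\epsilon^3}{\epsilon^2\sqrt{27P}}.$$
The value (4) is then realized by the following burst of noise, a limit of weights from $\mathcal Q_2$. Let $h=\rho_\epsilon/\sqrt{3P}<1/(2\pi)$, and put
$$q_*^2(t)=\frac{1+\cos(t/h)}{2\pi h}\quad\text{for }|t|\le\pi h,\qquad q_*(t)=0\quad\text{elsewhere}.$$
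Reject $H_0$ if $dY$ does not vanish off this arc or if $|\int dY|>\epsilon x_{\alpha/2}$. This test is exactly minimax for $q_*$, with type II error probability $\Phi(x_{\alpha/2}-d_\epsilon)-\Phi(-x_{\alpha/2}-d_\epsilon)$. Indeed, if $S\in V(\rho_\epsilon)$ vanishes off the arc, then Wirtinger's inequality gives $\rho_\epsilon^2-Ph^2\le(\int S)^2/(2\pi h)$, that is, $|\int S|\ge\epsilon d_\epsilon$. Equality holds for $\pm\epsilon d_\epsilon q_*^2\in V(\rho_\epsilon)$, and the test is most powerful against the equal mixture of these two signals.

For the trigonometric system, the coefficients of the statistic in [6] do not depend on $q$, apart from a common factor. Such statistics are not optimal in the worst case. Call a test *diagonal* if it rejects when
$$T=\sum_jv_j\Big|\int_0^1e^{-2\pi ijt}dY(t)\Big|^2>c(q),\qquad v_j\ge0,\quad\sum_jv_j=1.$$
Here the $v_j$ may depend on $\epsilon$ but not on $q$, and $c(q)$ is chosen so that the level is at most $\alpha_\epsilon$ for each $q$.

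**Theorem 2.** *Let $\rho_\epsilon\to0$, $\alpha_\epsilon\to0$, and $d_\epsilon^2/x_{\alpha_\epsilon}^2\to k$. Consider the supremum of the type II error probability over $q\in\mathcal Q_2$ and $S\in V(\rho_\epsilon)$. If $k<J_1/\kappa_2$, it tends to one for every family of diagonal tests. If $k>J_1/\kappa_2$, it tends to zero for some such family. The ratio $J_1/\kappa_2$ exceeds one for all $m>0$ and equals $4/3$ for $m=1$.*

For unrestricted tests, the threshold is $k=1$, by Theorem 3 below.

## 2. The least favourable weight under an $L_p$ constraint

For prescribed error probabilities $\alpha=\alpha_\epsilon$ and $\beta=\beta_\epsilon$, define the separation radius
$$\rho^*_p=\inf\{\rho:\ B_p(\epsilon,\alpha,\rho)\le\beta\}$$
and put $z=x_\alpha+x_\beta$. We impose the following condition.

(B) $\alpha,\beta\le1/2$, $\ \liminf z>0$, and $\epsilon z\to0$.

For $\tau,\varphi\in[0,1]$ and $h>0$, set
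$$F(\tau,\varphi,h)=Ph^{2m}+\epsilon^2z^2\kappa_p\,\varphi\Big(\frac\tau h\Big)^{2/p}+\epsilon^2z(1-\tau)^{2/p}\Big(\frac{2J_2(1-\varphi)}h\Big)^{1/2},$$
$$R^2=\max_{\tau,\varphi}\ \inf_{h>0}F(\tau,\varphi,h).\tag{5}$$
In the lower bound, a fraction $\tau$ of $\int q^p$ is spent on one short burst, and the rest is spread uniformly. The part of the signal hidden in the burst accounts for a fraction $\varphi$ of $z^2$.

**Theorem 3.** *Let $0<p<\infty$ and assume* (B). *Then $\rho_p^*\asymp R$. If $p>4$ or $z\to\infty$, then $\rho_p^*=R(1+o(1))$.*

**Remark 2.** Let $R_1^2=\min_hF(1,1,h)$ and $R_0^2=\min_hF(0,0,h)$, with minimizers $h_1$ and $h_0$. These values correspond to a pure burst and to the constant weight. We have
$$R_1\asymp h_1^m\asymp(\epsilon z)^{pm/(pm+1)},\qquad R_0\asymp h_0^m\asymp(\epsilon^2z)^{2m/(4m+1)}.$$
Taking $h=\max(h_0,h_1)$ in (5) gives
$$\max(R_0^2,R_1^2)\le R^2\le R_0^2+R_1^2.\tag{6}$$
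Thus, for fixed error probabilities, the rate is $\epsilon^{pm/(pm+1)}$ if $p\le4$, while the constant weight is asymptotically least favourable if $p>4$. If $p\le4$ and $z\to\infty$, then $R\sim R_1$.

For $p>4$, put $z_\epsilon=\epsilon^{-(p-4)/(2pm+p-2)}$. Then $R\sim R_0$ for $z\ll z_\epsilon$ and $R\sim R_1$ for $z\gg z_\epsilon$. If $z=cz_\epsilon$ with a large constant $c$, both components are needed. Indeed, then $R_1\ge R_0$, and moving from $\tau=\varphi=1$ to $\tau=\varphi=1-\delta$ loses a term of order $\delta$ but gains one of order $\delta^{1/2+2/p}$.

**Remark 3.** For $m=1$, the extremal function for $\kappa_p$ is one arch of $\cos^{(p+2)/2}(2t/(p+2))$ (see [15]), and
$$\kappa_p=\frac p{p+2}\Big(\frac{p+2}2\int_{-\pi/2}^{\pi/2}\cos^pt\,dt\Big)^{-2/p}.$$

We do not determine the exact constant when $p\le4$ and both error probabilities are fixed.

## 3. Proof of Theorem 1

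The lemmas are stated for all $p$, since they also serve for Theorem 3. The constants $C,c$ do not depend on $q$ or $\epsilon$. Put $\gamma=2\min(m,1)$ and, both on the line and on the circle,
$$H_h(u)=\|u\|^2-h^{2m}|u|_m^2 .$$
By scaling, functions on the line satisfy
$$H_h(u)\le\kappa_ph^{-2/p}\|u\|_r^2.\tag{7}$$
For bounded $S$, we have
$$\inf_{q\in\mathcal Q_p}\|S/q\|=\|S\|_r.\tag{8}$$
One direction is Hölder's inequality with $1/r=1/2+1/p$. For the other, take $q^p$ proportional to $|S|^r+\eta$ and let $\eta\to0$.

To pass between the line and the circle, we use a continuous version of the IMS localization from spectral theory. Fix a smooth $\chi\ge0$ supported in $(-1/2,1/2)$ with $\|\chi\|=1$, and let $\chi_y(t)=\ell^{-1/2}\chi((t-y)/\ell)$. If $u$ is defined on the line, integrals in $y$ are over $\mathbb R$. If $u$ is periodic, they are over $(0,1)$, and we require $\ell\le1$. In both cases, $\chi_yu$ is regarded as a function on the line. Fubini's theorem and Minkowski's integral inequality with exponent $2/r$ give
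$$\int\|\chi_yu\|^2dy=\|u\|^2,\qquad\int\|\chi_yu\|_r^2\,dy\le\|u\|_r^2.\tag{9}$$

**Lemma 1.** *There is $c_0>0$ such that, for $h\le c_0\ell$ and all $u$ with $\|u\|+|u|_m<\infty$,*
$$H_h(u)\le k\int H_{h'}(\chi_yu)\,dy.$$
*Here $k$ and $h/h'$ depend only on $h/\ell$ and lie in $[1,\,1+C(h/\ell)^\gamma]$.*

*Proof.* Let $\zeta$ be a symmetric random variable with density $|\hat\chi|^2/(2\pi)$. By Parseval's identity in $y$, the integral $\int|\chi_yu|_m^2dy$ is obtained from $|u|_m^2$ by replacing the multiplier $|\xi|^{2m}$ with $\mathbf E|\xi+\zeta/\ell|^{2m}$.

The quantity $\frac12(|a+b|^{2m}+|a-b|^{2m})-|a|^{2m}$ is at most $|b|^{2m}$ if $m\le1$, and at most $C(|a|^{2m-2}b^2+|b|^{2m})$ if $m>1$. Taking $a=h\xi$ and $b=h\zeta/\ell$, we obtain
$$h^{2m}\int|\chi_yu|_m^2dy\le(1+\delta)h^{2m}|u|_m^2+\delta\|u\|^2,\qquad\delta=C(h/\ell)^\gamma .$$
It remains to set $(h'/h)^{2m}=(1-\delta)/(1+\delta)$ and $k=1/(1-\delta)$. □

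**Lemma 2.** *Let $\ell\le1/2$ and $g=(\rho^2/P')^{1/(2m)}\le c\ell$, where $\rho,P'>0$. There is a smooth periodic $S$, supported on an arc of length $\ell$, such that*
$$\|S\|=\rho,\qquad|S|_m^2\le P',\qquad\|S\|_r\le(1+C(g/\ell)^\gamma)M_p(\rho,P').$$

*Proof.* Put $\ell_0=\ell/(4g)$ and $\delta=\ell_0^{-\gamma}$. Choose $u$ on the line with $\|u\|_r=1$ and $H_1(u)\ge(1-\delta)\kappa_p$. Apply Lemma 1 with $h=1$ and window length $\ell_0$. By (9), some $v=\chi_yu$ satisfies
$$H_{h'}(v)>(1-C\delta)\kappa_p\|v\|_r^2,\qquad h'=1-O(\delta).$$
After mollification, $v$ is smooth, is supported in an interval of length $2\ell_0$, and still satisfies this inequality.

Let $P''=P'-C_1\rho^2$, with $C_1$ specified below. Then $P''=P'(1-O(\delta))$. Choose $a,b>0$ so that $S(t)=av(t/b)$ has $\|S\|=\rho$ and $|S|_m^2=P''$ on the line. With $h=bh'$,
$$\rho^2-P''h^{2m}=H_h(S)\ge(1-C\delta)\kappa_ph^{-2/p}\|S\|_r^2 .$$
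By (3), this gives the bound for $\|S\|_r$. The left-hand side is positive, so $b\le2g$ if $c$ is small. Thus the support of $S$ has length at most $\ell$.

It remains to bound the periodic seminorm. Let $\Gamma$ be the inverse Fourier transform of $|\xi|^{2m}|\hat S(\xi)|^2$. It is the convolution of the autocorrelation of $S$ with a distribution that equals $\mathrm{const}\cdot|t|^{-1-2m}$ off the origin. The autocorrelation is supported in $[-1/2,1/2]$ and has $L_1$-norm at most $\rho^2$. Hence $|\Gamma(t)|\le C\rho^2|t|^{-1-2m}$ for $|t|\ge1$. Poisson's summation formula yields
$$\sum_j|2\pi j|^{2m}|\hat S(2\pi j)|^2=\sum_{n\in\mathbb Z}\Gamma(n)\le P''+C_1\rho^2=P',$$
with $C_1$ depending only on $m$. □

We now construct statistics adapted to the weight. Multiplication by $q$ is an isomorphism of $L_2(0,1)$. Therefore the quadratic form $f\mapsto H_h(qf)$ is closed and bounded above, and its domain is dense and compactly embedded in $L_2(0,1)$. It has an orthonormal basis of eigenfunctions $e_j$, with eigenvalues decreasing to $-\infty$. Let $\nu_1\ge\dots\ge\nu_n$ be the positive eigenvalues. All sums involving $\nu_j$ are over $j\le n$.

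The statistics $X_j=\epsilon^{-1}\int e_jq^{-1}dY$ are independent $N(\theta_j,1)$ variables, where $\theta_j=\epsilon^{-1}(S/q,e_j)$. For $S\in V(\rho)$,
$$\sum\nu_j\theta_j^2\ge\epsilon^{-2}H_h(S)\ge\epsilon^{-2}(\rho^2-Ph^{2m}).\tag{10}$$

**Lemma 3.** (a) *Let $\ell\le1$ and $h\le c_0\ell$, and let $\tau_\ell$ be the maximum of $\int_Iq^p$ over arcs $I$ of length $\ell$. Then*
$$\nu_1\le(1+C(h/\ell)^\gamma)\,\kappa_p(\tau_\ell/h)^{2/p}.$$

(b) *For $a\ge1$, we have $\sum\nu_j^a\le(J_a/h+1)\int q^{2a}$.*

(c) *If $p\le4$, $q\in\mathcal Q_p$, and $h\le c_0$, then $\sum\nu_j^2\le Ch^{-4/p}$.*

*Proof.* (a) Apply Lemma 1 and (7) to $qe_1$. Then use the Hölder bound $\|\chi_yqe_1\|_r\le\tau_\ell^{1/p}\|\chi_ye_1\|$ and (9).

(b) Let $\Lambda$ be the Fourier multiplier $(1-|2\pi jh|^{2m})_+$. By the min–max principle, $\nu_j$ does not exceed the $j$th eigenvalue of $q\Lambda q$. The Lieb–Thirring trace inequality (see [1]) states that $\mathrm{Sp}\,(BAB)^a\le\mathrm{Sp}\,(B^aA^aB^a)$ for positive operators $A,B$ and $a\ge1$. Hence
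$$\sum\nu_j^a\le\int q^{2a}dt\ \sum_{j\in\mathbb Z}(1-|2\pi jh|^{2m})_+^a\le(J_a/h+1)\int q^{2a}dt .$$

(c) For $2\le p\le4$, use (b) with $a=p/2$ and $\sum\nu_j^2\le(\sum\nu_j^{p/2})^{4/p}$.

Let $p<2$, and apply Lemma 1 with $\ell=h/c_0$. Put $I_y=[y-\ell/2,y+\ell/2]$ and $\tau(y)=\int_{I_y}q^p\le1$. On functions supported in $I_y$, the form $H_{h'}$ has at most $C$ positive eigenvalues, by compactness of the Sobolev embedding and scaling. The same is therefore true of the form $f\mapsto H_{h'}(qf)$ on $L_2(I_y)$. By (7) and Hölder's inequality, its positive eigenvalues $\sigma_i$ are at most $C(\tau(y)/h)^{2/p}$. If $f_i$ are the corresponding normalized eigenfunctions, Bessel's inequality gives
$$\sum_{j\le n}H_{h'}(q\chi_ye_j)\le\sum_i\sigma_i\|\chi_yf_i\|^2\le C\ell^{-1}h^{-2/p}\tau(y).$$
Since $\int_0^1\tau(y)dy\le\ell$, Lemma 1 yields $\sum\nu_j\le Ch^{-2/p}$, which implies (c). □

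The next lemma concerns testing $\theta=0$ against $\sum\nu_j\theta_j^2\ge D^2$, for arbitrary $\nu_1\ge\dots\ge\nu_n>0$.

**Lemma 4.** (a) *Let $\alpha,\beta\le1/2$, $z=x_\alpha+x_\beta$, $\eta>0$, and $0<\omega\nu_1\le1-\eta$. There is a test with error probabilities at most $\alpha$ and $\beta$, provided that*
$$D^2\ge\frac{(z+4)^2}\omega+\frac\omega2\sum\nu_j^2+C_\eta\,\omega^2\sum\nu_j^3.\tag{11}$$

(b) *Let $\nu_1\le1$, $\nu_j\le1/16$ for $j\ge2$, $D\ge1$, and $x=x_{\alpha/2}\le2D-1$. There is a test of level $\alpha$ with type II error probability at most $\Phi(x-D)e^{64\sigma}$, where $\sigma=\sum_{j\ge2}\nu_j^2$.*

*Proof.* For $y<1$,
$$\log\mathbf E_\theta e^{y(X_j^2-1)/2}=\psi(y)+\frac{y\theta_j^2}{2(1-y)},\qquad\psi(y)=-\frac{\log(1-y)+y}2.\tag{12}$$
We have $\psi(y)\le y^2/4+C_\eta y_+^3$ for $y\le1-\eta$, and $\psi(y)\le y^2/2$ for $y\le1/2$. We also use the standard bound
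$$(\log\Phi)'(-v)\le v_++1,\qquad v\in\mathbb R.\tag{13}$$

(a) Define $z',a,b$ by $az'=\sqrt{2\log(1/\alpha)}$, $bz'=\sqrt{2\log(1/\beta)}$, and $a+b=1$. Integrating (13) shows that $z'\le z+4$. Put
$$\mu_j=\omega\nu_j,\qquad\lambda_j=\frac{\mu_j}{1-b\mu_j},\qquad G=\frac12\sum\lambda_j(X_j^2-1).$$
Then $a\lambda_j\le\mu_j$ and $\lambda_j/(1+b\lambda_j)=\mu_j$. With $\Sigma=\frac14\sum(\mu_j^2+2C_\eta\mu_j^3)$ and $C_\eta$ large enough, (12) gives
$$\log\mathbf E_0e^{aG}\le a^2\Sigma,\qquad\log\mathbf E_\theta e^{-bG}\le b^2\Sigma-b\omega D^2/2 .$$
By (11), $\omega D^2\ge z'^2+2\Sigma$. Reject when $G>a(\Sigma+z'^2/2)$. Markov's inequality bounds the two error probabilities by $e^{-a^2z'^2/2}=\alpha$ and $e^{-b^2z'^2/2}=\beta$.

(b) Put $G=2\sum_{j\ge2}\nu_j(X_j^2-1)$ and $W=\sum_{j\ge2}\nu_j\theta_j^2$. For $0\le a\le2$, (12) gives
$$\mathbf E_0e^{aG}\le e^{16a\sigma},\qquad\mathbf E_\theta e^{-aG}\le e^{16a\sigma-aW}.$$
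Reject when $|X_1|>x+(16\sigma-G)/D$. By the concavity of $\log\Phi$,
$$\Phi(v+s/D)\le\Phi(v)e^{as}\quad\text{for all real }s,\qquad a=(\log\Phi)'(v)/D.$$
By (13), $a\le2$ both for $v=-x$ and for $v=x-D$. Since $G$ is independent of $X_1$, the level is at most
$$2\mathbf E_0\Phi\big(-x+(G-16\sigma)/D\big)\le2\Phi(-x)=\alpha .$$
Under the alternative, $|\theta_1|\ge(D^2-W)_+^{1/2}\ge D-W/D$. Thus the type II error probability is at most
$$\mathbf E_\theta\Phi\big(x-D+(W+16\sigma-G)/D\big)\le\Phi(x-D)e^{64\sigma}.\qquad\square$$

The following lemma explains why the worst case is one-dimensional. It will show that a nearly maximal first eigenvalue forces all the other eigenvalues to be small. No information on the extremal functions of Nash's inequality is needed.

**Lemma 5.** *Let $\mu$ be a probability measure, let $\int f_1^2d\mu=\int f_2^2d\mu=1$, and let $0<\delta<1$ and $0\le\nu\le1$. If*
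$$1-\delta+\nu b^2\le\Big(\int|f_1+bf_2|\,d\mu\Big)^2\quad\text{for all real }b,$$
*then $\nu\le24/\log(1/\delta)$.*

*Proof.* Taking $b=0$ gives $\int(|f_1|-1)^2d\mu\le2\delta$. Now let $0<b\le1$. Take square roots in the assumption and average over $\pm b$:
$$1+\frac{\nu b^2}3-\sqrt\delta\le\int\max(|f_1|,b|f_2|)\,d\mu\le1+\int(b|f_2|-1)_+d\mu+\sqrt{2\delta}.$$
Hence $\nu b^2/3\le\int(b|f_2|-1)_+d\mu+3\sqrt\delta$. Integrate this against $b^{-3}db$ over $[\delta^{1/4},1]$, using $\int_0^\infty(b|v|-1)_+b^{-3}db=v^2/2$. We obtain $\frac\nu{12}\log(1/\delta)\le\frac12+\frac32$. □

We turn to (4). Let $p=2$, $d=d_\epsilon$, $x=x_{\alpha_\epsilon/2}$, and $h^{2m}=\rho_\epsilon^2/((2m+1)P)$. By (A2), $h^\gamma=o(d^{-2})$. By (13), changing $d$ by $o(1/d)$ changes $\Phi(x-d)$ by a factor $1+o(1)$.

*Lower bound.* Lemma 2 with $\ell=1/2$ and (8) provide $S\in V(\rho_\epsilon)$ and $q\in\mathcal Q_2$ with $\|S/q\|/\epsilon\le d'=d+o(1/d)$. By the Neyman–Pearson lemma for the equal mixture of $S$ and $-S$,
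$$\beta_\epsilon(q,\alpha_\epsilon,\rho_\epsilon)\ge\Phi(x-d')-\Phi(-x-d').$$
The second term is at most $e^{-xd'}\Phi(-d')$. It is negligible relative to the first, because $x\ge x_{1/4}>0$.

*Upper bound.* By Lemma 1 with $\ell=1$, (7), and (9), periodic functions satisfy
$$H_h(S)\le N\|S\|_1^2,\qquad N=(1+Ch^\gamma)\kappa_2/h.\tag{14}$$
Let $q\in\mathcal Q_2$ and $\bar\nu_j=\nu_j/N$. Then $\bar\nu_1\le1$ by (14), and $\sum\bar\nu_j\le C$ by Lemma 3(b). By (10), all alternatives satisfy
$$\sum\bar\nu_j\theta_j^2\ge D^2,\qquad D=d(1+Ch^\gamma)^{-1/2}=d-o(1/d).$$
Fix a small $\delta>0$.

Suppose first that $\bar\nu_1\le1-\delta$. Apply Lemma 4(a) to the $\bar\nu_j$, with $\omega=1+\delta$, $\eta=\delta^2$, and $\beta=\min\{1/2,\Phi(x-d)\}$. By (A1), $z\le d+O(1)$. The right-hand side of (11) is therefore at most $(d+O(1))^2/(1+\delta)+C_\delta$, which is less than $D^2$ for small $\epsilon$. Hence $\beta_\epsilon(q,\alpha_\epsilon,\rho_\epsilon)\le\Phi(x-d)$.

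Suppose now that $\bar\nu_1>1-\delta$. Put $d\mu=q^2dt$ and $f_j=e_j/q$. If $\int q^2<1$, complete $\mu$ to a probability measure by an atom at which the $f_j$ vanish. If $n\ge2$, then (14) for $S=q(e_1+be_2)$ reads
$$\bar\nu_1+\bar\nu_2b^2\le\Big(\int|f_1+bf_2|\,d\mu\Big)^2 .$$
By Lemma 5, $\bar\nu_2\le24/\log(1/\delta)$, and so $\sum_{j\ge2}\bar\nu_j^2\le C/\log(1/\delta)$. If $n=1$, this sum is empty. Lemma 4(b) gives
$$\beta_\epsilon(q,\alpha_\epsilon,\rho_\epsilon)\le\Phi(x-D)\exp\{C/\log(1/\delta)\}.$$

Both bounds are uniform in $q$. Letting $\epsilon\to0$ and then $\delta\to0$ completes the proof. □

## 4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Keep $h$, $d$, and $x$ as above, and note that $x\sim x_{\alpha_\epsilon}$. We have
$$\epsilon^2d^2\kappa_2/J_1=h(\rho_\epsilon^2-Ph^{2m})/J_1=\pi h\rho_\epsilon^2.\tag{15}$$
Put $\xi_j=\int e^{-2\pi ijt}q\,dw$.

Let $k<J_1/\kappa_2$. Take $s_j=b$ for $|2\pi jh|\le1-\eta$ and $s_j=0$ otherwise, where $b>0$ is such that $\|S\|=\rho_\epsilon$. Then $|S|_m^2\to(1-\eta)^{2m}P$ and $b^2\sim\pi h\rho_\epsilon^2/(1-\eta)$. If $\eta$ is small, then eventually $S\in V(\rho_\epsilon)$ and, by (15), $b\le(1-\eta)\epsilon x$.

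With $\epsilon$ fixed, let the probability measures $q^2dt$ converge weakly to the unit mass at zero. Then $\mathbf E\sum v_j|\xi_j-\xi_0|^2\to0$, and $\xi_0$ is standard normal. Under $H_0$, we have $T^{1/2}=\epsilon|\xi_0|+o_{\mathbf P}(1)$, so $\liminf c(q)\ge\epsilon^2x^2$. Under $S$, we have $T^{1/2}\le b+\epsilon|\xi_0|+o_{\mathbf P}(1)$. Thus the infimum of the power over $q$ is at most $\mathbf P(|\xi_0|\ge\eta x)$, which tends to zero with $\epsilon$.

Let $k>J_1/\kappa_2$, and take $v_j$ proportional to $(1-|2\pi jh|^{2m})_+$. By (15), for some $\eta>0$, all small $\epsilon$, and all $S\in V(\rho_\epsilon)$,
$$\sum v_j|s_j|^2\ge\frac{\rho_\epsilon^2-Ph^{2m}}{J_1/h+1}\ge(1+2\eta)^2\epsilon^2x^2 .$$
The variable $Z=\sum v_j|\xi_j|^2$ is a nonnegative Gaussian quadratic form with mean at most one. By Jensen's inequality, $\mathbf Ee^{aZ/2}\le(1-a)^{-1/2}$ for $0<a<1$. Hence the critical value $(1+\eta)^2\epsilon^2x^2$ eventually gives level at most $\alpha_\epsilon$ for every $q$. By the triangle inequality, the type II error probability is at most $\mathbf P(Z\ge\eta^2x^2)\le(\eta x)^{-2}\to0$.

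It remains to prove that $\kappa_2<J_1$. If $\|u\|_1=1$, then $|\hat u|\le1$, so $H_1(u)\le J_1$. (This is the idea of the original proof in [14].) If $H_1(u)\to J_1$ along a sequence, then $|\hat u|\to1$ in measure on $[0,1]$ and $|\hat u|\to0$ in measure on $[2,3]$.

For a given $\xi$, let $g(t)=e^{i\vartheta-i\xi t}\operatorname{sign}u(t)$, with $\vartheta$ chosen so that $\int g|u|=|\hat u(\xi)|$. Then
$$1-|\hat u(3\xi)|\le\frac12\int|g^3-1|^2|u|\le\frac92\int|g-1|^2|u|=9(1-|\hat u(\xi)|),$$
so no such sequence exists. Finally, for $m=1$, we have $J_1=2/(3\pi)$ and $\kappa_2=1/(2\pi)$. □

*Proof of Theorem 3.* Passing to subsequences, we may assume that $z$ has a limit in $(0,\infty]$. Throughout, $\eta>0$ is a small fixed number.

*Step 1: the case $p\le4$.* We begin with a lower bound valid for all $p$. By (3), $M_p(R_1,P)=\epsilon z$. Lemma 2 and (8) therefore give $S\in V((1-\eta)R_1)$ and $q\in\mathcal Q_p$ with $\|S/q\|<\epsilon z$. Against this $S$, every test of level $\alpha$ has type II error probability at least $\Phi(x_\alpha-\|S/q\|/\epsilon)>\beta$. Thus
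$$\rho_p^*\ge(1-o(1))R_1.\tag{16}$$

For $p\le4$, take $h=h_1$ and $\omega=(1-2\eta)h^{2/p}/\kappa_p$. By (10), Lemma 3(a) with $\ell=1$, Lemma 3(c), and Lemma 4(a),
$$(\rho_p^*)^2\le Ph^{2m}+\epsilon^2\kappa_ph^{-2/p}\Big(\frac{(z+4)^2}{1-2\eta}+C_\eta\Big).$$
Hence $\rho_p^*=O(R_1)$, and $\rho_p^*\le(1+o(1))R_1$ if $z\to\infty$. Since $R_0/R_1=O(z^{-2m/(4m+1)})$ for $p\le4$, relation (6) proves the theorem in this case. From now on, $p>4$.

*Step 2: bounded $z$.* Here $R\sim R_0$, and the lower bound follows from (2).

For the upper bound, take $h=h_0$ and $\rho=(1+\eta)R_0$, and put $b=(2J_2/h)^{1/2}$. By (10), $W=\sum\nu_j\theta_j^2\ge(1+\eta)zb$ under the alternative. By Lemma 3, uniformly in $q\in\mathcal Q_p$,
$$\nu_1=O(h^{-2/p})=o(b),\qquad2\sum\nu_j^2\le b^2+2 .$$
Adjoin simulated independent $N(0,1)$ coordinates, with coefficients $\nu_j\le1$, so that the last inequality becomes an equality. In the decomposition
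$$\sum\nu_j(X_j^2-1)=\sum\nu_j((X_j-\theta_j)^2-1)+2\sum\nu_j\theta_j(X_j-\theta_j)+W,$$
the first term divided by $b$ is asymptotically standard normal, by Lyapunov's theorem. The second term has variance at most $4W\max\nu_j=o(W^2)$. The test with critical value $(x_\alpha+\eta z/2)b$ thus has error probabilities below $\alpha$ and $\beta$ for small $\epsilon$, uniformly in $q$.

*Step 3: the upper bound for $z\to\infty$.* Let $q\in\mathcal Q_p$ and $\ell=R^{1/(2m)}\to0$. With $\tau_\ell$ from Lemma 3, put $\tau=\eta+(1-2\eta)\tau_\ell$. Hölder's inequality, applied on a maximizing arc and on its complement, gives
$$\int q^4\le\ell^{1-4/p}+(1-\tau_\ell)^{4/p}.$$
The function $F(\tau,\varphi,h)$ is concave in $\varphi\in[0,1]$ and convex in $h^{2m}$. By the minimax theorem, there is $h$ with $\max_\varphi F(\tau,\varphi,h)\le R^2$. In particular, $Ph^{2m}\le R^2$, so $h/\ell\to0$ uniformly in $q$. Set
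$$a=\kappa_p(\tau/h)^{2/p},\qquad b=(1-\tau)^{2/p}(2J_2/h)^{1/2},\qquad y=\max\{a,\ b/(2z)\}.$$
Maximizing a quadratic polynomial in $\sqrt{1-\varphi}$, we find
$$z^2y+\frac{b^2}{4y}=\max_{0\le\varphi\le1}\big(z^2a\varphi+zb\sqrt{1-\varphi}\big)\le\epsilon^{-2}(R^2-Ph^{2m}).\tag{17}$$
By Lemma 3, for small $\epsilon$,
$$\nu_1\le(1+C\eta)a,\qquad2\sum\nu_j^2\le(1+C\eta)b^2,\qquad\sum\nu_j^{p/2}\le C/h .$$

Take $\omega=(1-C'\eta)/y$, with $C'$ so large that $\omega\nu_1\le1-\eta$. The numbers $\mu_j=\omega\nu_j\le1$ satisfy $\sum\mu_j^2\le Cz^2$ and $\sum\mu_j^{p/2}\le C_\eta$. Hence, for every $\delta>0$,
$$\sum\mu_j^3\le C\delta z^2+C_\eta\delta^{-p/2}.$$
Thus the last term of (11) is $o(z^2y)$. By (17), the right-hand side of (11) is at most $(1+C\eta)\epsilon^{-2}(R^2-Ph^{2m})$ for small $\epsilon$, uniformly in $q$. Now (10) and Lemma 4(a) give $\rho_p^*\le(1+C\eta)R$.

*Step 4: the lower bound for $z\to\infty$.* If $R_0=o(R_1)$, then (6) and (16) suffice. We may therefore assume that $R_1=O(R_0)$. Then $R\asymp R_0$ and $z=O(h_0^{2/p-1/2})$.

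Take a maximizing pair in (5) and apply the map $s\mapsto\eta+(1-2\eta)s$ to both coordinates. This gives $\tau,\varphi\in[\eta,1-\eta]$ with
$$(1-C\eta)R^2\le\min_hF(\tau,\varphi,h)\le R^2 .$$
Write $F=Ph^{2m}+Ah^{-2/p}+Bh^{-1/2}$, and let $h$ be its minimizer. Since $B\asymp\epsilon^2z$, we have $h\asymp h_0$. In particular, $z^2h\to0$. The stationarity equation says that $P=P_1+P_2$, where
$$P_1h^{2m}=\frac{Ah^{-2/p}}{pm},\qquad P_2h^{2m}=\frac{Bh^{-1/2}}{4m}.$$
The minimum of $F$ equals $\rho_1^2+\rho_2^2$, where $\rho_1^2=(pm+1)P_1h^{2m}$ and $\rho_2^2=(4m+1)P_2h^{2m}$. We construct the signal and the noise from two corresponding parts.

By (3), $M_p^2(\rho_1,P_1)=A/\kappa_p=\epsilon^2z^2\varphi\tau^{2/p}$. Let $S_1$ be given by Lemma 2 for $\rho_1$, $P_1$, and $\ell=\sqrt h$. Put $q_1=\tau^{1/p}(|S_1|/\|S_1\|_r)^{r/p}$. Then $\int q_1^p=\tau$ and, with $0/0=0$,
$$\epsilon^{-2}\|S_1/q_1\|^2\le(1+o(1))\varphi z^2.\tag{18}$$

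The second part is Ingster's prior [8]. Put $q_2=(1-\tau)^{1/p}$ and
$$S_2=\sum_{j\in\mathbb Z}\zeta_jb_j\phi_j,\qquad b_j^2=\frac{B\sqrt h}{J_2}(1-|2\pi jh|^{2m})_+ .$$
Here $\{\phi_j\}$ is the real trigonometric basis, $\phi_j$ has frequency $2\pi|j|$, and $\zeta_j$ are independent symmetric signs. Approximating sums by integrals gives $\|S_2\|^2\sim\rho_2^2$, $|S_2|_m^2\sim P_2$, and
$$\frac12\sum\Big(\frac{b_j}{\epsilon q_2}\Big)^4\sim(1-\varphi)z^2,\qquad\max_j\Big(\frac{b_j}{\epsilon q_2}\Big)^2=O(z\sqrt h)\to0.\tag{19}$$

Since $q_1$ is supported on an arc of length $\sqrt h$, we have $\int(q_1^2+q_2^2)^{p/2}\to1$. Multiplying $q_1$ and $q_2$ by a common factor $1+o(1)$, we may assume that $q=(q_1^2+q_2^2)^{1/2}\in\mathcal Q_p$. Relations (18) and (19) are preserved.

Let $S=(1-\eta)(S_1+S_2)$. The cross terms in $\|S\|^2/R^2$ and $|S|_m^2$ are linear combinations of the $\zeta_j$, and in each of them the squared coefficients sum to $O(h)$. By Hoeffding's inequality,
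$$\mathbf P\big(S\notin V((1-C\eta)R)\big)\le4e^{-c_\eta/h}=o(\beta),$$
because $\beta\ge e^{-(z+2)^2/2}$ and $z^2h\to0$. It therefore suffices to exclude tests $K$ with level $\alpha$ and Bayes type II error probability at most $\beta(1+o(1))$.

We allow $K$ to use two separate observations, with signals $(1-\eta)S_i$ and independent noises $\epsilon q_i\,dw_i$, $i=1,2$. Their sum has the law of (1). The Bayes likelihood ratio $\mathcal L$ is the product of the likelihood ratio of a Gaussian shift and of the factors $e^{-u_j^2/2}\cosh(u_jX_j)$. Here $u_j=(1-\eta)b_j/(\epsilon q_2)$, and the $X_j$ are independent $N(0,1)$ variables under $H_0$. For fixed real $a$, Taylor's formula gives
$$\mathbf E_0\big(e^{-u^2/2}\cosh uX_j\big)^a=1-a(1-a)u^4/4+O(u^6),\qquad u\to0.$$
By (18) and (19), for every real $a$,
$$\log\mathbf E_0\mathcal L^a=-\tfrac12a(1-a)D^2+o(D^2),\qquad c_\eta z\le D\le(1-\eta+o(1))z,\tag{20}$$
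where $D$ does not depend on $a$.

We finish with the usual change of measure. Passing to a subsequence, assume that $x_\alpha/z\to a\in[0,1]$. Let $\mathbf P_a$ have density proportional to $\mathcal L^a$ with respect to $\mathbf P_0$, and let $\mathbf P_1$ be the Bayes alternative. By (20) and the exponential Markov inequality, $D^{-2}\log\mathcal L\to a-1/2$ in $\mathbf P_a$-probability. Thus, on events of $\mathbf P_a$-probability tending to one,
$$\frac{d\mathbf P_a}{d\mathbf P_0}=e^{a^2D^2/2+o(D^2)},\qquad\frac{d\mathbf P_a}{d\mathbf P_1}=e^{(1-a)^2D^2/2+o(D^2)}.$$
Recall that $\alpha\le e^{-x_\alpha^2/2}$ and $\beta\le e^{-x_\beta^2/2}$. Consequently, $\mathbf E_aK\to0$ if $a>0$, and $\mathbf E_a(1-K)\to0$ if $a<1$. If $a=0$, then $\mathbf E_aK\le1/2$. If $a=1$, then $\mathbf E_a(1-K)\le1/2+o(1)$. In every case,
$$1=\mathbf E_aK+\mathbf E_a(1-K)\le1/2+o(1),$$
a contradiction. Hence $\rho_p^*\ge(1-C\eta)R$ for small $\epsilon$. Since $\eta$ is arbitrary, the theorem is proved. □
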